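\documentclass[10pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ang}[1]{\langle#1\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{A Note on the Loss of Finite Convergence of Alternating Projections
When the Sets Are Moved Apart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the worst-case step counts of alternating projections between a closed convex set and a half space at two different distances. We construct a compact convex set in $\R^3$ for which four projections onto the set suffice from every starting point, yet at every larger distance some starting point has no finite convergence. Four cannot be replaced by three, and for polytopes the count can rise from four to an arbitrarily large number. If the set lies in $\R^{n+1}$ and has a unique point nearest to the half space, then a worst-case count of $k$ can rise to at most $C_nk^{2n}$. For every $n\ge2$ the exponent $2n$ is optimal, even for polytopes.
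\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

Let $B$ be a closed convex subset of the Euclidean space $\R^{n+1}$, and let $A_d$ be a closed half space at distance $d>0$ from $B$. We assume that this distance is attained, call it the \emph{gap}, and vary it by translating the half space. From a point $x_0\in A_d$, \emph{alternating projections} generate
\[
y_k=P_B(x_{k-1}),\qquad x_k=P_{A_d}(y_k),\qquad k\ge1.
\]
The method \emph{converges finitely} if some $y_k$ is a point of $B$ nearest to $A_d$. We write $N(d)$ for the least $k$ such that $y_k$ is a nearest point for every $x_0\in A_d$, and put $N(d)=\infty$ if there is no such $k$. When $B$ is a polyhedron, the nearest points are the solutions of a linear program, and the gap is set by the choice of a lower bound for its objective.

Convergence in the limit for disjoint convex sets goes back to Cheney and Goldstein \cite{CG}. Bui, Loxton and Moeini \cite{BLM} derived finite convergence from extensions of intrinsic transversality. For a polyhedron and a half space they proposed an estimate of the number of steps that improves as the gap grows, and they suggested shifting the half space until one step is enough. Independently, Behling, Bello-Cruz and Santos \cite{BBS} proved finite convergence under an error bound, and described a larger distance as leading to fewer iterations. For a half space, their error bound is a local form of weak sharpness, the classical condition for finite termination of the proximal point method \cite{Fer,BF}.

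Convergence in one step is now well understood. It is related to the exact regularization of linear programs \cite{MM,Nur} and has been extended to convex problems in Hilbert spaces \cite{BBNT}. Gonz\'alez-Sanz and Nutz \cite{GN} found its exact threshold for polytopes. With Riveros Valdevenito \cite{GNR}, they also showed that, as the shift grows, a single projection can leave a face that it has entered. We are not aware of earlier work that compares the true worst-case counts $N(d)$ and $N(D)$ at two gaps $d<D$ when several steps are needed.

We determine how far the principle that a larger gap helps extends to these counts.
\begin{enumerate}
\item[(1)] If $N(d)\le3$, or if the sets lie in the plane, then $N(D)\le N(d)$ (Proposition~\ref{three}).
\item[(2)] There is a compact convex set in $\R^3$ with $N(d)=4$ such that, for every $D>d$, finite convergence fails from some starting point. There are polytopes in $\R^3$ with $N(d)=4$ and $N(D)$ arbitrarily large (Theorem~\ref{loss}).
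\item[(3)] If the nearest point of $B$ is unique, then $N(D)\le C_nN(d)^{2n}$, where $C_n$ depends only on $n$ (Theorem~\ref{upper}). For all $n\ge2$ and $D>d$, polytopes attain the exponent $2n$ (Theorem~\ref{lower}).
\end{enumerate}

Statement (2) limits every refinement of the estimates in \cite{BLM} that remains nonincreasing in the gap. Such an estimate cannot be bounded by any function of the true count, even for linear programs in three variables. Likewise, a sufficient condition for finite convergence from all starting points that survives an increase of the gap cannot also be necessary.

Section~\ref{prelim} rewrites the method as a proximal iteration and proves (1). Section~\ref{main} gives the construction for (2). Section~\ref{unique} proves both bounds in (3).

\section{Preliminaries and auxiliary results}\label{prelim}

Choose orthonormal coordinates $(u,t)\in\R^n\times\R$ in which
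\[
(0,0)\in B\subset\{t\ge0\},\qquad A_d=\{t\le-d\}.
\]
The function $f(u):=\min\{t:(u,t)\in B\}$, with $\min\emptyset=+\infty$, is proper, convex and lower semicontinuous. Its subdifferential is denoted by $\partial f$. The points of $B$ nearest to $A_d$ form the set $S\times\{0\}$, where $S:=\{u:f(u)=0\}$. We have
\[
P_B(u,-d)=\big(T_du,\,f(T_du)\big),\qquad
T_du:=\operatorname*{argmin}_{v}\big\{\norm{v-u}^2+(d+f(v))^2\big\}.
\]
Alternating projections therefore iterate the nonexpansive map $T_d$, which fixes every point of $S$. The next lemma collects standard properties of proximal maps in this notation.

\begin{lemma}\label{basic}
Let $0<d\le D$ and $u,v\in\R^n$.
\begin{enumerate}
\item $v=T_du$ if and only if $v\in\dom f$ and
\begin{equation}\label{slope}
\frac{u-v}{d+f(v)}\in\partial f(v).
\end{equation}
\item $\norm{T_du}^2+\norm{u-T_du}^2\le\norm u^2$.
\item $T_Du=T_d\tilde u$ for some $\tilde u$ in the segment $[T_Du,u]$.
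\item If $T_du\in S$, then $T_Du=T_du$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $(v,f(v))$ is the projection of $(u,-d)$ exactly when $\ang{u-v,y-v}\le(d+f(v))(t-f(v))$ for all $(y,t)\in B$. This is (i). Taking $(y,t)=(0,0)$ gives $\ang{u-v,v}\ge0$, and hence (ii). For (iii), put $v=T_Du$ and apply (i) to $\tilde u:=v+\frac{d+f(v)}{D+f(v)}(u-v)$. Part (iv) follows from (i), since for $v\in S$ the set $\partial f(v)$ is convex and contains $0$.
\end{proof}

We call the vector in \eqref{slope} the \emph{slope} of the step from $u$ to $v$. By (iii), starting points in the interior of $A_d$ produce no new first projections. Thus
\[
N(d)=\inf\{k\ge1:T_d^k(\R^n)\subset S\}.
\]

\begin{proposition}\label{three}
Let $0<d<D$. If $N(d)\le3$ or $n=1$, then $N(D)\le N(d)$.
\end{proposition}

\begin{proof}
Put $W:=T_d^{-1}(S)$, so that $T_D(W)\subset S$ by Lemma~\ref{basic}(iv). If $N(d)=1$, then $W=\R^n$. If $N(d)=2$, then $T_D(\R^n)\subset T_d(\R^n)\subset W$. Suppose $N(d)=3$. The range of $T_d$ is $\dom\partial f$, which is dense in $\dom f$. Hence $T_d(\dom f)\subset W$ by continuity. Since $\dom f$ is convex, Lemma~\ref{basic}(iii) gives
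\[
T_D^2(\R^n)\subset T_D(\dom f)\subset T_d(\dom f)\subset W.
\]
This settles the three cases.

For $n=1$, the proximal maps $T_d$ and $T_D$ are nondecreasing. If $u$ lies to the right of $S$, then $\max S\le T_Du\le u$, so $T_Du\le T_du$ by Lemma~\ref{basic}(iii). Induction gives $\max S\le T_D^ku\le T_d^ku$. Points to the left of $S$ are treated in the same way.
\end{proof}

Both of our constructions have the form
\begin{equation}\label{hull}
B=\conv\{(y,t(y)):y\in Y\},
\end{equation}
where $Y\subset\R^n$ is compact, $0\in Y$, and $t:Y\to[0,\infty)$ is continuous with $t(0)=0$. We call $y\in Y$ a \emph{node} and $t(y)$ its \emph{height}. Then $B$ is compact, and $S$ is the convex hull of the nodes of height zero. The \emph{score} of $y$ at a slope $p$ is $\ang{p,y}-t(y)$. Nodes with the largest score are called \emph{active}. An active node has nonnegative score, and the score of any node $y$ is at most $\norm p\norm y$.

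\begin{lemma}\label{nodes}
For the set \eqref{hull}, $p\in\partial f(v)$ if and only if $v$ is a convex combination of nodes active at $p$. In that case $f(v)$ is the same combination of their heights, and $\ang{p,v}-f(v)$ is the largest score.
\end{lemma}

\begin{proof}
The inclusion $p\in\partial f(v)$ says that $(v,f(v))$ maximizes $(y,t)\mapsto\ang{p,y}-t$ over $B$. The maximizers form the convex hull of the points $(y,t(y))$ with $y$ active, and they all lie on the graph of $f$.
\end{proof}

\section{Loss of finite convergence}\label{main}

We now show that Proposition~\ref{three} fails completely as soon as $N(d)=4$ and $n=2$.

\begin{theorem}\label{loss}
Let $d>0$.
\begin{enumerate}
\item There is a compact convex set $B\subset\R^3$ with $N(d)=4$ such that, for every $D>d$, some sequence of alternating projections between $A_D$ and $B$ does not converge finitely.
\item There are polytopes $B_m\subset\R^3$, $m\ge1$, whose counts satisfy $N_m(d)\le4$ for all $m$, and $N_m(D)\to\infty$ as $m\to\infty$ for every $D>d$.
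\end{enumerate}
\end{theorem}

By scaling the whole space we may take $d=1$. Fix a small $r_1>0$, and put $r_{j+1}:=r_j^8$ and $\kappa_j:=\sqrt{r_j}$. Every comparison between powers of $r_j$ below holds for all $j$ once $r_1$ is smaller than an absolute constant. The nodes are $0$ and the following points, for $j\ge1$:
\[
\begin{array}{l|c|c}
\text{node}&\text{height}&\text{score at the slope }(p,q)\\\hline
z_j=(r_j^2,-r_j^4)&0&r_j^2(p-r_j^2q)\\[2pt]
a_j=(0,r_j^5)&r_j^6&r_j^5(q-r_j)\\[2pt]
b_j=(r_j^6,r_j^6)&(1-4\kappa_j)r_j^{11}&r_j^6\big(p+q-(1-4\kappa_j)r_j^5\big)
\end{array}
\]
Define $B$ by \eqref{hull}. Then $S=\conv\{0,z_1,z_2,\dots\}$, and no $a_j$ belongs to $S$.

At gap $1$, the method moves from $a_j$ to $b_j$ and then to $S$. At a larger gap, and for large $j$, it moves from $a_j$ to the lower node $a_{j+1}$, where the situation repeats. Most of the proof is needed to control all the other starting points at gap $1$.

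We order the nodes as $z_1,a_1,b_1,z_2,a_2,b_2,\dots$, with $0$ last. When $j$ is fixed, we abbreviate $r=r_j$ and $\kappa=\kappa_j$. The nodes after $b_j$, after $z_{j+1}$ and after $a_{j+1}$ have norms at most $2r^{16}$, $r^{40}$ and $2r^{48}$, respectively.

\begin{lemma}\label{active}
Let $(p,q)\in\partial f(v)$ with $v\notin S$, and let $j$ be the least index for which $a_j$ or $b_j$ is active. Then $q>0$, $p\le2r_j^2q$, and no node before $z_j$ is active. If $z_j$ is active, then no node after $z_{j+1}$ is active.
\end{lemma}

\begin{proof}
The index $j$ exists by Lemma~\ref{nodes}. Suppose $q\le0$. Then $a_j$ has negative score, so $b_j$ is active and $p>0$. But the score of $z_j$ is then at least $r^2p$, which exceeds that of $b_j$. Hence $q>0$.

If $p>0$, comparing $z_j$ with the active node gives $r^2(p-r^2q)\le r^5(p+q)$. Thus $p\le2r^2q$, whatever the sign of $p$, and every $z_i$ with $i<j$ has negative score.

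If $z_j$ is active, then $r^2q\le p\le q$. The score of $z_{j+1}$ is then at least $r^{18}q/2$, while later nodes have score at most $2r^{40}q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{loss}]
Put $\eta_j:=r_j^2+r_{j+1}^2$ and $\nu_j:=(\eta_j,1)$. Since
\[
z_j-z_{j+1}=(r_j^2-r_{j+1}^2)(1,-\eta_j),
\]
the vector $\nu_j$ is normal to $[z_j,z_{j+1}]$. Define
\begin{align*}
W_j&:=[z_j,z_{j+1}]+[0,2r_j^6]\,\nu_j,\\
V_j&:=\big\{u=(x,y):\ \norm u\le14r_j^2,\ x\ge0,\ \text{and }
\big(x\ge\kappa_jr_j^6\text{ or }y\ge(1-2\kappa_j)r_j^5\big)\big\}.
\end{align*}
We use two membership tests.
\begin{enumerate}
\item[(W)] If $u=\mu b_j+e$ with $\mu\le1$, $\mu r^6\ge8r^{16}$ and $\norm e\le2r^{16}$, then $u\in W_j$.
\item[(V)] If $\norm u\le14r^2$ and $u$ is a convex combination of $a_j$ and of nodes whose first coordinate is at least $r^6$, then $u\in V_j$.
\end{enumerate}
In (W), both coordinates of $u-z_{j+1}$ lie in $[\mu r^6/2,3\mu r^6/2]$. Its coefficients in the orthogonal basis $(1,-\eta_j),\nu_j$ therefore lie in $[0,2r^6]$, which proves the test. In particular $b_j\in W_j$, so
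\begin{equation}\label{tri}
\conv\{z_j,b_j,z_{j+1}\}\subset W_j.
\end{equation}
In (V), suppose $x<\kappa r^6$. Then the weight of $a_j$ exceeds $1-\kappa$. The two coordinates of every node have nonnegative sum, so $x+y\ge(1-\kappa)r^5$, and hence $y\ge(1-2\kappa)r^5$.

In Steps 2 and 3 we write $u=(x,y)$ and $u^+=(x^+,y^+)=T_1u$. The slope is $(p,q)=(u-u^+)/h$, where $h=1+f(u^+)\in[1,2]$.

\medskip\noindent\emph{Step 1: $T_1(W_j)\subset S$.}
Let $u=v+s\nu_j$ with $v\in[z_j,z_{j+1}]$ and $0\le s\le2r^6$. At the slope $s\nu_j$, the score of $z_i$ is
\[
s\big(r^{18}-(r_i^2-r_j^2)(r_i^2-r_{j+1}^2)\big)\le sr^{18},
\]
with equality for $i=j,j+1$. The nodes $a_i,b_i$ with $i\le j$ have negative scores. Nodes after $z_{j+1}$ have score at most $2sr^{40}$. Thus $z_j$ and $z_{j+1}$ are active, and Lemmas~\ref{basic}(i) and~\ref{nodes} give $T_1u=v\in S$.

\medskip\noindent\emph{Step 2: $T_1(V_j)\subset S\cup W_j$.}
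Let $u\in V_j$ and suppose $u^+\notin S$. By Lemma~\ref{basic}(ii), $\norm{(p,q)}\le14r^2$. Hence $a_1,\dots,a_j$ and $b_1,\dots,b_{j-1}$ have negative scores. The index in Lemma~\ref{active} is therefore at least $j$. It follows that $q>0$, $p\le2r^2q$, and no node before $z_j$ is active. If $z_j$ is active, that index equals $j$, and $u^+\in W_j$ by Lemma~\ref{active} and \eqref{tri}.

Otherwise $u^+=\mu b_j+e$ with $0\le\mu\le1$ and $\norm e\le2r^{16}$, and $h\le1+r^{11}$. If $y\ge(1-2\kappa)r^5$, then
\[
p+q\ge\frac{(1-2\kappa)r^5-3r^6}{1+r^{11}}\ge(1-3\kappa)r^5.
\]
The score of $b_j$ is then at least $\kappa r^{11}>2r^{16}$, which exceeds all later scores. So $u^+=b_j\in W_j$. If instead $y<(1-2\kappa)r^5$, then $x\ge\kappa r^6$ and $q\le y-y^+\le r^5$. Thus $p\le2r^7$, and
\[
\mu r^6\ge x-hp-2r^{16}\ge\kappa r^6-4r^7-2r^{16}\ge8r^{16}.
\]
Test (W) gives $u^+\in W_j$.

\medskip\noindent\emph{Step 3: if $x\ge0$, then $u^+\in S\cup\bigcup_j(V_j\cup W_j)$.}
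Suppose $u^+\notin S$, and take $j$ from Lemma~\ref{active}. Since $x\ge0$ and $x^+\ge0$, we have $-x^+\le p\le2r^2q$. There are three cases.

First, let $a_j$ be active. Then $q\ge r$ and $x^+\le r^2$, so $|p|\le q$ and the score of $b_j$ is at least $r^6q/2$. Later scores are at most $4r^{16}q$. Hence $u^+\in\conv\{z_j,a_j,b_j\}$, and $u^+\in V_j$ by (V).

Second, let $a_j$ be inactive and $z_j$ active. Then $u^+\in W_j$ by Lemma~\ref{active} and \eqref{tri}.

Third, let $b_j$ be the first active node. Its score is nonnegative, so $q\ge r^5/2$. Also $x^+\le r^6$, so $|p|\le q$. The score of $a_{j+1}$ is $r^{40}(q-r^8)\ge r^{40}q/2$, and later scores are at most $4r^{48}q$. Hence $u^+\in\conv\{b_j,z_{j+1},a_{j+1}\}$. Let $\mu$ be the weight of $b_j$. If $\mu r^6\ge8r^{16}$, then $u^+\in W_j$ by (W). Otherwise $\norm{u^+}\le14r^{16}=14r_{j+1}^2$, and $u^+\in V_{j+1}$ by (V).

\medskip
The range of $T_1$ lies in $\dom f\subset\{x\ge0\}$. Applying Steps 3, 2 and 1 in turn gives $T_1^4(\R^2)\subset S$.

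\medskip\noindent\emph{Step 4: larger gaps.}
Fix $D>1$. There is an index $j_0$ such that, for all $j\ge j_0$,
\[
2r^8\le q:=\frac{r^5-r^{40}}{D+r^{48}}<(1-4\kappa)r^5.
\]
At the slope $(0,q)$, all nodes before $a_{j+1}$ have negative scores. The score of $a_{j+1}$ is at least $r^{40}q/2$, and later scores are at most $2r^{48}q$. So $a_{j+1}$ is active and $f(a_{j+1})=r^{48}$. By Lemma~\ref{basic}(i), $T_Da_j=a_{j+1}$. The sequence started at $(a_{j_0},-D)$ therefore never reaches a nearest point. Proposition~\ref{three} now excludes $N(1)\le3$, and (i) is proved.

\medskip\noindent\emph{Step 5: polytopes.}
Form $B_m$ from the node $0$ and the nodes up to and including $z_{m+1}$. Lemma~\ref{active} and Steps 1--3 remain valid for $j\le m$, except that the third case of Step 3 uses the missing node $a_{m+1}$ when $j=m$. In that case (W) still shows that either $u^+\in W_m$ or $\norm{u^+}\le14r_m^{16}$. In the latter event, all $a_i$ and $b_i$ have negative scores in the next step, so $T_1u^+\in S$. Thus $N_m(1)\le4$. Step 4 applies for $j_0\le j<m$ and gives $N_m(D)>m-j_0$.
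\end{proof}

\begin{remark}
The set in Theorem~\ref{loss}(i) violates every sufficient condition for finite convergence from all starting points that is preserved when the gap increases. In particular, the minima of $f$ are not weakly sharp. For the polytopes in (ii), any valid upper estimate that is nonincreasing in the gap tends to infinity with $m$ at gap $d$, although the true count is at most four. The same holds for estimates that also depend on the horizontal position $u$ of the starting point $(u,-d)$, as the starting point in Step 4 shows.
\end{remark}

\begin{remark}
The estimate in \cite[Corollary 18]{BLM}, which counts the projections onto both sets, is
\[
2\left\lfloor\log_{1-\alpha^2}\frac{d}{\operatorname{dist}(x_0,B)}\right\rfloor+1,
\]
with $\alpha$ independent of the gap. For $x_0=(u,-d)$ it is nonincreasing in $d$, so the preceding remark applies to every valid choice of $\alpha$.

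The particular value of $\alpha$ in \cite[Proposition 17]{BLM}, which uses only the individual constraint normals, needs correction, and we have not used it. For $B=\{(x,y,t):t\ge|y|+x/10,\ t\ge0\}$, $d=1$ and $x_0=(1,0,-1)$, it satisfies $\alpha^2\ge1/8$. As $\operatorname{dist}(x_0,B)\le11/10$, the estimate then predicts one step. However, every point of $S\times\{0\}$ is at distance at least $\sqrt2$ from $x_0$, so none of them is $P_B(x_0)$.
\end{remark}

\section{Special case: Unique nearest point}\label{unique}

In Theorem~\ref{loss}, the fast sequences end at many different points of $S$. We now suppose that $S=\{0\}$, as happens for a linear program with a unique solution.

\begin{theorem}\label{upper}
For every $n\ge1$ there is a constant $C_n$ with the following property. If the closed convex set $B\subset\R^{n+1}$ has a unique point nearest to $A_d$ and $N(d)<\infty$, then
\[
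N(D)\le C_nN(d)^{2n}\qquad\text{for all }D\ge d.
\]
\end{theorem}

The idea is that a step which greatly reduces the norm forms an almost right or obtuse angle with every slow iterate at the scales it skips. Only $2n$ directions can be separated from each other in this way.

\begin{proof}
At most $2n$ unit vectors in $\R^n$ can have pairwise nonpositive inner products \cite{Ran}. By compactness, there is $\eps=\eps(n)\in(0,1/4)$ such that
\begin{equation}\label{rankin}
\text{no $2n+1$ unit vectors in $\R^n$ have all pairwise inner products at most $3\eps$.}
\end{equation}

Put $k:=N(d)$ and $\varphi:=d\,f+f^2/2$. Convexity of the square gives $(d+f(v))\,\partial f(v)\subset\partial\varphi(v)$. Let $u_i=T_Du_{i-1}$ for $i\ge1$. By \eqref{slope}, $(u_{i-1}-u_i)/H_i\in\partial\varphi(u_i)$ for some $H_i\ge1$. Since $\varphi\ge0=\varphi(0)$,
\begin{equation}\label{drop}
\varphi(u_i)\le\ang{u_{i-1}-u_i,u_i}\le\norm{u_i}\big(\norm{u_{i-1}}-\norm{u_i}\big).
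\end{equation}
Any sequence $w_{l+1}=T_dw_l$ also satisfies \eqref{drop}. In addition, $w_k=0$ and
\begin{equation}\label{sub}
\varphi(u)\ge\varphi(w_{l+1})+\ang{w_l-w_{l+1},u-w_{l+1}}\qquad\text{for all }u\in\R^n.
\end{equation}
Taking $u=w_l$ and summing gives
\[
\varphi(w_0)\ge\sum_{l<k}\norm{w_l-w_{l+1}}^2\ge\norm{w_0}^2/k.
\]
As $w_0$ is arbitrary, \eqref{drop} yields $\norm{u_{i-1}}\ge(1+1/k)\norm{u_i}$. Call $u_i$, $i\ge1$, a \emph{term} of an interval if its norm lies in that interval. Then
\begin{equation}\label{shell}
\text{$[s,Ls]$ has at most $1+k\log_2L$ terms, for all $s>0$ and $L\ge1$.}
\end{equation}

For an interval $I=[\sigma,\rho]$ with $\sigma>0$, put
\[
Z(I):=\{u:\norm u\ge\sigma,\ \varphi(u)\le\rho\norm u\}.
\]
Call $I$ \emph{$j$-screened} if there are $j$ unit vectors, with pairwise inner products at most $3\eps$, such that each of them, $e$, satisfies $\ang{e,u}\le3\eps\norm u$ for all $u\in Z(I)$. Let $\Lambda_j$ be the supremum of the number of terms of a $j$-screened interval. Every $I$ is $0$-screened, so it suffices to prove $\Lambda_0=O(k^{2n})$. Implied constants in this proof depend only on $n$.

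Let $I=[\sigma,\rho]$ have at least two terms. By \eqref{drop}, all of them except possibly the first belong to $Z(I)$. Start a sequence $w_{l+1}=T_dw_l$ with $w_0$ equal to the second term. Again by \eqref{drop}, every $w_l$ with $\norm{w_l}\ge\sigma$ belongs to $Z(I)$. Write $s_l:=\norm{w_l}$. Below, $l$ ranges over the at most $k$ indices with $s_l>0$.

\medskip\noindent\emph{Step 1: $\Lambda_j\le k\Lambda_{j+1}+O(k^2)$.}
Let $I$ be $j$-screened. The interval $[\sigma,s_0]$ is covered by the intervals
\[
[\eps s_l,\,s_l/\eps]\qquad\text{and}\qquad I_l:=I\cap[s_{l+1}/\eps,\,\eps s_l].
\]
By \eqref{shell}, those of the first kind have $O(k^2)$ terms in total. Suppose $I_l\ne\emptyset$. Then $w_l\in Z(I)$, $Z(I_l)\subset Z(I)$ and $s_{l+1}\le\eps^2s_l$. For $u\in Z(I_l)$ we have $\varphi(u)\le\eps s_l\norm u$ and $s_{l+1}\le\eps\norm u$. So \eqref{sub} gives
\[
\ang{w_l,u}\le\varphi(u)+s_{l+1}\norm u+s_ls_{l+1}\le3\eps s_l\norm u.
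\]
Adding $w_l/s_l$ to the $j$ vectors for $I$ shows that $I_l$ is $(j+1)$-screened. This proves the inequality.

\medskip\noindent\emph{Step 2: $\Lambda_{2n-1}=O(k)$.}
Let $I$ be $(2n-1)$-screened. By \eqref{rankin},
\[
\ang{w,u}>3\eps\norm w\norm u\qquad\text{for all }w,u\in Z(I).
\]
Discard the first term of $I$ and the terms of $[\sigma,\sigma/\eps]$. There are $O(k)$ of these. Each remaining term $u_i$ satisfies
\begin{equation}\label{group}
s_{l+1}\le\eps\norm{u_i}<s_l
\end{equation}
for exactly one $l$, and then $u_i,w_l\in Z(I)$. Let $m_l$ be the number of indices $l'\ge l$ with $s_{l'}>\eps s_l$, so that $s_{l+m_l}\le\eps s_l$. Summing \eqref{sub} over these indices gives
\begin{align*}
m_l\,\varphi(u_i)
&\ge\ang{w_l-w_{l+m_l},u_i}-\sum_{l'=l}^{l+m_l-1}s_{l'+1}(s_{l'}-s_{l'+1})\\
&\ge3\eps s_l\norm{u_i}-\eps s_l\norm{u_i}-s_{l+1}s_l
\ \ge\ \eps s_l\norm{u_i}.
\end{align*}
By \eqref{drop}, $\norm{u_{i-1}}-\norm{u_i}\ge\eps s_l/m_l$. The norms allowed by \eqref{group} fill an interval of length $(s_l-s_{l+1})/\eps$. Hence at most $1+\eps^{-2}m_l(1-s_{l+1}/s_l)$ of the remaining terms correspond to $l$. Finally,
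\[
\sum_lm_l\Big(1-\frac{s_{l+1}}{s_l}\Big)
=\sum_{l':\,s_{l'}>0}\ \sum_{\substack{l\le l'\\ s_l<s_{l'}/\eps}}\Big(1-\frac{s_{l+1}}{s_l}\Big)
\le k\big(1+\ln(1/\eps)\big).
\]
Here the summand with $l=l'$ is at most $1$, and the others are at most $\ln(s_l/s_{l+1})$, which telescopes. This proves Step 2.

\medskip
Downward induction gives $\Lambda_j=O(k^{2n-j})$ for $j=2n-1,\dots,0$. Thus only $O(k^{2n})$ of the $u_i$ are nonzero, whatever $u_0$ is.
\end{proof}

In the plane, Proposition~\ref{three} gives a better bound. In every higher dimension the exponent in Theorem~\ref{upper} is attained.

\begin{theorem}\label{lower}
Let $n\ge2$ and $K\ge1$ be integers, and let $0<d<D$. There is a polytope $B\subset\R^{n+1}$, with a unique point nearest to $A_d$, such that
\[
N(d)\le24nK\qquad\text{and}\qquad N(D)\ge K^{2n}.
\]
\end{theorem}

The polytope has a long chain of nodes on one coordinate half axis, and the method at gap $D$ visits all of them. The other $2n-1$ half axes carry nested shortcuts, arranged like the levels of a skip list \cite{Pugh}. At gap $d$, no sequence can avoid the shortcuts for long.

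\begin{proof}
Scale so that $d=1$, and fix $\theta\in(1/D,1)$. Let $v=v_1$ be the first coordinate vector of $\R^n$. Let $v_2,\dots,v_{2n-1}$ list the other coordinate vectors and their negatives, and put $v_{2n}:=-v$. Set
\[
Q_m:=\cone\{v_1,\dots,v_m\},\qquad U_m:=\{2v+v_i:i<m\}.
\]
For $2\le m\le2n$ we have $U_m\subset Q_{m-1}$, and every $u\in Q_{m-1}$ satisfies $\ang{u,v}\ge0$. Considering a coordinate of $u$ of largest absolute value, we obtain
\begin{equation}\label{cones}
\max_{e\in U_m}\ang{u,e}\ge\frac{\norm u}{\sqrt n},
\qquad \ang{u,v_m}\le0\qquad(u\in Q_{m-1}).
\end{equation}

For $2\le m<2n$, the \emph{gate} $G_m$ is the following list of seven sets, where $w=v_m$:
\[
U_m,\quad U_m,\quad\{v\},\quad\{v\},\quad\{v+w\},\quad\{w\},\quad\{w\}.
\]
The gate $G_{2n}$ is the same list with $m=2n$ and $w=v_2$, followed by
\[
\{w-v\},\quad\{w-v\},\quad\{-v\},\quad\{-v\}.
\]
Thus $w\perp v$ in every gate, and $G_m$ ends with two copies of $\{v_m\}$. The fifth set of a gate is its \emph{switch}. Let $F_1$ be the list of $K$ copies of $\{v\}$, and let $F_m$ consist of $K$ consecutive copies of the list $(F_{m-1},G_m)$. For $m<2n$, all vectors in $F_m$ belong to $Q_m$.

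Write $F_{2n}=(E_1,\dots,E_M)$. Its vectors have integer coordinates and norms in $[1,3]$. For small $r_0>0$, put
\[
r_j:=r_{j-1}^8,\qquad
\tau_j:=\begin{cases}\theta r_{j-1},&\text{if $E_j$ is a switch},\\ r_{j-1}^2,&\text{otherwise}.\end{cases}
\]
\emph{Layer} $j$ consists of the nodes $r_je$, $e\in E_j$, of height $r_j\tau_j$. Their scores at a slope $p$ are $r_j(\ang{p,e}-\tau_j)$. The node $0$, of height zero, comes after all the layers. The polytope \eqref{hull} has $S=\{0\}$.

The symbols $o$ and $O$ refer to $r_0\to0$ with $n,K,D,\theta$ fixed, and are uniform over all iterates. The letter $c$ denotes positive constants with the same uniformity. Note that $\tau_{j+1}\le r_j=o(\tau_j)$.

\medskip\noindent\emph{Step 1: the slow sequence at gap $D$.}
Let $y$ and $y'$ be consecutive nodes on the open ray spanned by $v$, lying in layers $i<j$. Each of these layers is of type $\{v\}$ or $U_m$, the latter containing $3v$. Consider the slope $qv:=(y-y')/(D+t(y'))$, for which $cr_i\le q\le\norm y/D$.

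Layers $1,\dots,i$ have negative scores. A switch between layers $i$ and $j$ can only be layer $i+1$. In that case $y=r_iv$ and $q\le r_i/D<\tau_{i+1}$, so its score is negative. All other vectors $e$ in the intermediate layers satisfy $\ang{v,e}\le0$. The node $y'$ has the largest score in layer $j$, and this score is at least $r_jq/2$ because $\tau_j\le r_i^2$. Later scores are at most $3r_{j+1}q$.

Hence $y'$ is active and $T_Dy=y'$. The ray contains at least $K^{2n}$ nodes, so $N(D)\ge K^{2n}$.

\medskip\noindent\emph{Step 2: three rules at gap $1$.}
Consider a step $u^+=T_1u$ with $u\ne0$ and slope $p$. The \emph{front} of $u^+$ is the first layer containing an active node. It exists whenever $u^+\ne0$. If the front is $j$, then Lemmas~\ref{basic}(ii) and~\ref{nodes} give
\begin{equation}\label{front}
\norm{u^+}\le3r_j,\qquad\norm u\ge\norm p\ge\tau_j/3.
\end{equation}
Thus $u^+=o(\norm u)$, and so $p=u+o(\norm u)$. We deduce the following rules.
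\begin{enumerate}
\item[(R1)] The fronts of successive iterates strictly increase.
\item[(R2)] If $\ang{u,e}-\tau_j\ge c\norm u$ for some $e\in E_j$, then no node after layer $j$ is active, and $\norm{u^+}\ge cr_j/2$.
\item[(R3)] Suppose that layer $j$ is not a switch and that $u$ lies in the convex hull of layers $i$ and $j-1$, where $i<j$. If some $e\in E_j$ has positive inner product with every vector of $E_i\cup E_{j-1}$, then (R2) applies.
\end{enumerate}
Rule (R1) follows from \eqref{front}. In (R2), the score of $r_je$ is at least $cr_j\norm p/2$. Later scores are at most $3r_{j+1}\norm p$, and $\ang{p,u^+}$ is at least the largest score. In (R3), the positive inner products are integers, so $\ang{u,e}\ge\max\{r_{j-1},\norm u/3\}$, whereas $\tau_j=r_{j-1}^2$.

Fix a sequence $u_k=T_1u_{k-1}$. An iterate is in \emph{position} $(i,j)$ if all nodes active in the step producing it belong to layers $i$ and $j$. When (R3) applies with $i=j-2$, it shows together with (R1) that position $(j-2,j-1)$ is followed by position $(j-1,j)$. The sequence \emph{clears} a gate if some iterate is in the position given by the last two layers of that gate.

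\medskip\noindent\emph{Step 3: if a copy of $F_{m-1}$ contains two fronts, then the sequence clears the gate $G_m$ that follows it.}
Number the layers of this gate $g+1,g+2,\dots$. Let $u_k,u_{k+1}$ be the last two iterates with fronts in the given copy. By \eqref{front}, $\norm{u_k}\ge\tau_g/3$. Also, $u_k$ lies within distance $3r_{g+1}=o(\norm{u_k})$ of $Q_{m-1}$. By \eqref{cones}, rule (R2) applies to $u_k$ and layer $g+1$. Hence $u_{k+1}\in Q_{m-1}$ and $\norm{u_{k+1}}\ge cr_{g+1}$.

By \eqref{cones} again, (R2) applies to $u_{k+1}$ and layer $g+2$. So $u_{k+2}$ is in position $(g+1,g+2)$. Two applications of (R3) lead to an iterate $u$ in position $(g+3,g+4)$. It is a positive multiple of $v$ with $\norm u\ge r_{g+4}$, so
\[
\ang{u,v+w}-\tau_{g+5}\ge(1-\theta)\norm u.
\]
By (R2), the next iterate is in position $(g+4,g+5)$. Renaming it $u$, we have
\[
u=\lambda r_{g+4}v+(1-\lambda)r_{g+5}(v+w),\qquad0\le\lambda\le1.
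\]
In the step from $u$ to $u^+$, no layer before $g+5$ is active, so $\norm{u^+}\le3r_{g+5}$. We claim that
\begin{equation}\label{turn}
\ang{u^+,w}\ge c\max\{\norm{u^+},r_{g+6}\}.
\end{equation}
If $\lambda\ge(1+\theta)/2$, then (R2) applies to the switch. Thus $u^+=r_{g+5}(v+w)$, and \eqref{turn} holds. Otherwise $\ang{u,w}\ge(1-\theta)r_{g+5}/2$. Since $u=u^++(1+f(u^+))p$, either $\ang{u^+,w}\ge cr_{g+5}$ or $\ang{p,w}\ge cr_{g+5}$. The first alternative gives \eqref{turn} directly. In the second, the score of $r_{g+6}w$ is at least $cr_{g+5}r_{g+6}/2>3r_{g+7}$, which exceeds all later scores. Then $u^+$ is in position $(g+5,g+6)$, and \eqref{turn} holds again.

By \eqref{turn}, rule (R2) applies to $u^+$ and layer $g+7$. The next iterate is therefore in position $(g+6,g+7)$. This clears the gate if $m<2n$. If $m=2n$, four more applications of (R3) lead to position $(g+10,g+11)$.

\medskip\noindent\emph{Step 4: if a cleared gate $G_m$ is followed by $(F_{m-1},G_m)$ within the same copy of $F_m$, then this $F_{m-1}$ contains no front and the next gate is cleared too.}
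Let $i$ be the last layer of the cleared gate. Let $l$ be the fifth layer of the next gate if $m<2n$, and its eighth layer if $m=2n$. The single vector of $E_l$ has inner product $1$ with $v_m$. By \eqref{cones} and the definition of the gates, $\ang{v_m,e}\le0$ whenever $e\in E_j$ and $i<j<l$.

We first show that these intermediate layers are inactive in a step from any point
\begin{equation}\label{ray}
u=\rho v_m+O(r_l),\qquad\rho\ge0,\quad\norm u\le3r_{i-1}.
\end{equation}
Delete them, and let $\bar u$ and $\bar p$ be the result and the slope of the step from $u$ for the smaller polytope. By \eqref{front}, no layer before $i$ is active, so $\bar u=\rho'v_m+O(r_l)$ with $\rho'\ge0$. Since $\norm{\bar u}\le\norm u$, we have $\rho'\le\rho+O(r_l)$. Consequently $\ang{\bar p,e}\le O(r_l)<\tau_j$ for $e\in E_j$ and $i<j<l$. The deleted nodes thus have negative scores at $\bar p$. By Lemmas~\ref{basic}(i) and~\ref{nodes}, the step for the full polytope has the same result, slope and active nodes.

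An iterate in position $(i-1,i)$ has the form $\rho v_m$ with $\rho\ge r_i$, and satisfies \eqref{ray}. Since $\tau_l\le r_{i+1}=o(r_i)$, rule (R2) applies to layer $l$. The next iterate is therefore in position $(i,l)$. It also satisfies \eqref{ray}, and (R3) applies to layer $l+1$, which gives position $(l,l+1)$. One further application of (R3) if $m<2n$, or two if $m=2n$, clears the gate.

\medskip\noindent\emph{Step 5: counting.}
Let $L_m$ be the largest number of fronts of one sequence that lie in one copy of $F_m$. By (R1), $L_1\le K$. By Steps 3 and 4, at most one of the $K$ copies of $F_{m-1}$ in a copy of $F_m$ contains more than one front. The $K$ gates have at most $11K$ layers in total. Hence $L_m\le L_{m-1}+12K$, and
\[
N(1)\le L_{2n}+1\le K+12K(2n-1)+1\le24nK.\qedhere
\]
\end{proof}

\begin{corollary}
Fix $n\ge2$ and $0<d<D$, and let $k\ge24n$. Among closed convex sets in $\R^{n+1}$ with a unique point nearest to $A_d$ and with $N(d)\le k$, the largest value of $N(D)$ lies between
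\[
\left\lfloor\frac{k}{24n}\right\rfloor^{2n}\qquad\text{and}\qquad C_nk^{2n}.
\]
The same bounds hold when the sets are required to be polytopes.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{upper} with Theorem~\ref{lower} for $K=\lfloor k/(24n)\rfloor$.
\end{proof}

\begin{remark}
For linear programs in three variables with a unique solution, the largest possible effect of increasing the gap is to turn a worst-case count of $k$ into one of order $k^4$. When the dimension varies, $K=2$ gives $N(d)\le48n$ and $N(D)\ge4^n$, with no restriction on the number of constraints. Finally, the proof of Theorem~\ref{upper} uses the sequence at the larger gap only through \eqref{drop}. Its bound therefore also holds when the gap changes at every step, provided that it never falls below $d$.
\end{remark}

\end{document}
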